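# A FIRST-ORDER PROOF THAT REVERSE KL IS THE UNIQUE OFF-POLICY PERMISSIBLE REGULARIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-step preference optimization, the implicit reward of a separable convex regularizer contains an expectation over the next action. Anonymous (2027) showed that the integrand of this expectation can be constant only for a positive multiple of the reverse KL divergence. This note gives a two-step proof: minimality at the reference policy makes each generator vanish at ratio one, and the quotient rule then identifies the generator. The proof needs no second derivative, no convexity, and no earlier characterization theorem. It also covers two actions, where the original argument has a gap. Short proofs of an averaged variant and of the companion theorem on the canonical correction are included.

## 1 INTRODUCTION

How much work does it take to single out reverse KL? Direct Preference Optimization (Rafailov et al., 2023) expresses a reward through the policy that it makes optimal. For a separable regularizer with generators $\Omega_a$, the multi-step version of this reward requires the average, over a next action, of

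$$\Psi_a(u)=\Omega_a'(u)-\frac{\Omega_a(u)}{u}.$$

The main theorem of Anonymous (2027, Theorem 1), called *the source* below, says that a constant integrand forces reverse KL.

The source first averages the hypothesis over actions. It then separates the actions again by perturbing an arbitrary policy, derives a second-order differential equation, integrates twice, and eliminates the resulting constants. This detour can be avoided, because the integrand is already a derivative:

$$\Psi_a(u)=u\,\frac{d}{du}\left(\frac{\Omega_a(u)}{u}\right).\tag{1}$$

A constant integrand therefore makes $\Omega_a(u)/u$ a multiple of $\log u$ plus a constant, and only the value at $u=1$ remains to be found.

The contributions are the following.

1. **A two-step proof.** Theorem 1 is proved at full strength with one-variable calculus. Table 1 compares the argument with the only earlier proof of the theorem that I know.
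2. **The averaged hypothesis.** The source's proof uses only constancy of the average. With at least three actions, this variant reduces to Theorem 1 without further differentiation. With two actions, the variant is false.
3. **The canonical correction.** The source's second theorem also receives a condensed proof.

Table 1: **The two proofs of Theorem 1.**

| | Source, Appendix B.2 | This note, Appendix B.1 |
|---|---|---|
| Policies perturbed | All interior policies, then the reference | The reference only |
| Highest derivative | Second | First |
| Integrations | Two | One |
| Auxiliary constants | $l_a,d_a,e_a,\alpha$ | None |
| Convexity used | Yes | No |
| Actions covered | Three or more | Two or more |

## 2 NOTATION AND BACKGROUND

**Notation.** Fix a next state $s'$ and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, since the one-action case is trivial. Write $p_a:=\pi_{\rm ref}(a|s')$. A regularizer on the simplex $\Delta(\mathcal A)$ is *separable* if

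$$\Omega(\pi;\pi_{\rm ref})=\sum_a p_a\,\Omega_a(u_a),\qquad u_a:=\frac{\pi(a)}{p_a}.\tag{2}$$

The generators $\Omega_a$ may depend on $\pi_{\rm ref}$. As $\pi$ ranges over full-support policies, $u_a$ ranges over $I_a:=(0,1/p_a)$, which contains $1$.

**Conventions.** Three conventions are implicit in the source. First, $p_a>0$, so that $u_a$ is defined. Second, $\Omega_a$ is differentiable on $I_a$, so that $\Psi_a$ is defined. Third, the values of $\Omega_a$ at the endpoints of $I_a$ are its one-sided limits, as in $0\log0=0$. The third is needed only for policies with a zero entry.

**The inner term.** The source calls $\mathbb E_{a\sim\pi}[\Psi_a(u_a)]$ the *inner term* and introduces the following property.

**Definition 1** (Off-policy permissibility). The regularizer in Eq. 2 is *off-policy permissible* if there is a constant $c$ with $\Psi_a(u)=c$ for all $a\in\mathcal A$ and $u\in I_a$.

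## 3 FIRST-ORDER ANALYSIS OF THE INNER TERM

Sec. 3.1 states the main theorem. Sec. 3.2 weakens its hypothesis to an average, and Sec. 3.3 treats the local version. The main proof depends on neither of the later subsections.

### 3.1 A constant integrand forces reverse KL

**Theorem 1** (Anonymous, 2027). *For each reference policy, assume the following.*

- (A1) Coincidence. $\Omega(\pi_{\rm ref};\pi_{\rm ref})=0$.
- (A2) Strict positivity. $\Omega(\pi;\pi_{\rm ref})>0$ *whenever* $\pi\ne\pi_{\rm ref}$.
- (A3) Strict convexity. *The map $\pi\mapsto\Omega(\pi;\pi_{\rm ref})$ is strictly convex.*
- (A4) Off-policy permissibility. *Definition 1 holds, with constant $c$.*
- (A5) Separability. *Eq. 2 holds with convex generators.*

*Then $c>0$, the value of $c$ depends on $s'$ only through $\pi_{\rm ref}(\cdot|s')$, and*

$$\Omega(\pi;\pi_{\rm ref})=c\,D_{\rm KL}(\pi\|\pi_{\rm ref})\qquad\text{for all }\pi\in\Delta(\mathcal A).\tag{3}$$

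The proof is in Appendix B.1. It identifies each generator as $\Omega_a(u)=c\,u\log u$, and it uses neither (A3) nor the convexity in (A5).

### 3.2 A constant average suffices with three or more actions

The source's proof starts from a consequence of (A4):

- (A4′) *The inner term takes the same value at every full-support policy.*

To relate the two hypotheses, consider the source's change of generators. For $\mu\in\mathbb R^{\mathcal A}$, set

$$\Omega_a^\mu(u):=\Omega_a(u)+\mu_a-u\sum_b p_b\mu_b,\qquad\text{so that}\qquad \Psi_a^\mu(u)=\Psi_a(u)-\frac{\mu_a}{u}.\tag{4}$$

The new generators are convex, and they represent the same $\Omega$ because $\sum_a p_au_a=1$.

**Proposition 1.** *If $|\mathcal A|\ge3$ and (A4′) and (A5) hold, then $\{\Omega_a^\mu\}$ satisfies (A4) for some $\mu$. Hence (A4′) can replace (A4) in Theorem 1 when $|\mathcal A|\ge3$.*

**Remark 1.** *With two actions, $(\pi(1)-p_1)^2$ has generators that satisfy (A1)–(A3), (A4′), and (A5).*

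Both claims are proved in Appendix B.2. By the remark, no argument that retains only (A4′) can prove Theorem 1 for two actions. The gap in the source is in its Step 1, which varies two ratios independently and so needs a third action.

### 3.3 The canonical correction

Now let each $\Omega_a$ be $C^3$ near $1$. The source calls $\mu$ a *canonical correction* when

$$\text{(C1)}\ \ \Psi_a^\mu(1)\text{ is the same for all }a,\qquad\text{(C2)}\ \ (\Psi_a^\mu)'(1)=0\text{ for all }a.$$

**Theorem 2** (Anonymous, 2027). *Put $\psi_a:=\Psi_a(1)$ and $\kappa_a:=\Omega_a''(1)$.*

*(i) There is a canonical correction exactly when the $\kappa_a$ have a common value $\kappa$. In that case, $\mu_a=\psi_a-\kappa$ is the only one.*

*(ii) Let $\kappa_a\equiv\kappa$ and let $\mu$ satisfy (C1). As $\delta:=\|\pi-\pi_{\rm ref}\|_1\to0$, the variance $\operatorname{Var}_{a\sim\pi}[\Psi_a^\mu(u_a)]$ is $O(\delta^4)$ if (C2) holds and $\Theta(\delta^2)$ otherwise.*

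The proof is in Appendix B.3.

## 4 CONCLUSION

Off-policy permissibility prescribes the derivative of $\Omega_a(u)/u$, and the axioms at the reference fix its initial value. Together they determine the regularizer. Keeping the hypothesis pointwise shortens the proof and also settles the two-action case.

## A RELATED WORK

**Off-policy permissibility.** Both theorems, their definitions, and Eq. 4 are due to Anonymous (2027). Stationarity at the reference is Step 3 of the source's proof of Theorem 1. Here it comes first and supplies an initial value. The source also uses $f(u)/u$ as a per-token score (its Appendix C.3), although it solves a second-order equation even for f-divergences (its Appendix B.3). Eq. 1 is the textbook integrating factor for a linear first-order equation. The contribution here is the shorter route through these ingredients.

**Local scoring rules.** With at least three outcomes, smooth local proper scoring rules are logarithmic (Shuford et al., 1966; Savage, 1971; Bernardo, 1979; see Dawid et al., 2012, Sec. 3.2). This is the closest classical result. Under (A4), the tangent plane of $\Omega$ at $\pi$ has height $\Omega_a'(u_a)-c$ at vertex $a$, and these heights define a local proper score. The classical derivation also ends by integrating $c/u$, but it must first show that a Lagrange multiplier is independent of the distribution. That step needs a third outcome and is absent from Appendix B.1.

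**Other characterizations of KL.** Amari (2009) and Jiao et al. (2014) characterize KL as the intersection of the f-divergences and the Bregman divergences on the simplex. Jiao et al. also use the squared distance of Remark 1 as a binary counterexample to related claims. Bec et al. (2026) characterize KL through moment matching, using the second-order condition that $xf''(x)$ is constant. Rubin (2026) characterizes it through decompositions of the log-partition function. These results have different hypotheses, and none is used below.

**Tools for the secondary results.** Proposition 1 uses the standard reduction of a Pexider-type equation to Jensen's equation (see Aczél, 1966). The proof of Theorem 2 condenses the source's argument, whose Step 2 is equivalent to Eq. 6. The zero-mean variable $1-1/u$ is, up to sign, the control variate of Schulman (2020).

## B PROOFS FOR SEC. 3

### B.1 Proof of Theorem 1 (KL uniqueness)

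**Theorem 1** (restated). *Under (A1)–(A5), $\Omega(\pi;\pi_{\rm ref})=c\,D_{\rm KL}(\pi\|\pi_{\rm ref})$, where $c>0$ depends on the state only through $\pi_{\rm ref}$.*

*Proof.* **Step 1: Each generator vanishes at 1.** Starting from $\pi_{\rm ref}$, move a small mass $\epsilon$, of either sign, from action $j$ to action $i$. By (A1) and (A2), $\Omega$ is minimal at $\epsilon=0$, so its derivative there, $\Omega_i'(1)-\Omega_j'(1)$, is zero. By (A4), $\Omega_a(1)=\Omega_a'(1)-c$, so the numbers $\Omega_a(1)$ are all equal. Since $\sum_a p_a\Omega_a(1)=0$ by (A1), they are all zero.

**Step 2: The quotient rule.** On $I_a$, (A4) gives

$$\frac{d}{du}\left(\frac{\Omega_a(u)}{u}\right)=\frac{\Psi_a(u)}{u}=\frac cu .$$

Integrating from $1$ yields $\Omega_a(u)=c\,u\log u$, which extends to the endpoints by taking limits. Substitution in Eq. 2 gives Eq. 3. At the point mass $e_a$, Eq. 3 reads $c=\Omega(e_a;\pi_{\rm ref})/\log(1/p_a)$. This is positive by (A2) and depends on the state only through $\pi_{\rm ref}$. ∎

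### B.2 Proof of Proposition 1 (averaged hypothesis)

**Proposition 1** (restated). *If $|\mathcal A|\ge3$, then (A4′) and (A5) imply that some $\{\Omega_a^\mu\}$ satisfies (A4).*

*Proof.* **Step 1: Equal increments.** Let $H_a(x):=x\,\Psi_a(x/p_a)$ for $0<x<1$. Each $H_a$ is continuous, because a differentiable convex function has a continuous derivative. By (A4′), $\sum_aH_a(\pi(a))$ is constant over full-support policies.

Take $i\ne j$ and $x,y,t>0$ with $x+y+t<1$. Compare the two policies that put $(x+t,y)$ and $(x,y+t)$ on $(i,j)$ and spread the remaining mass evenly over the other actions. This gives

$$H_i(x+t)-H_i(x)=H_j(y+t)-H_j(y).\tag{5}$$

**Step 2: A common slope.** If $x+2t<1$, choose $0<y<1-x-2t$ and apply Eq. 5 at both $x$ and $x+t$. The right-hand sides agree, so $2H_i(x+t)=H_i(x)+H_i(x+2t)$. By repeated bisection and continuity, $H_i$ coincides with each of its chords and is therefore affine. Eq. 5 makes all the slopes equal.

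Write $H_a(x)=cx+p_a\mu_a$. Then $\Psi_a(u)=c+\mu_a/u$, so $\Psi_a^\mu\equiv c$ by Eq. 4. ∎

**The two-action example.** To prove Remark 1, set $\Omega_a(u):=F_a(p_au)/p_a$, where

$$F_a(x):=x^2-\tfrac13x^3+\big((1-p_a)^2-\tfrac23\big)x,\qquad 0\le x\le1.$$

These generators are convex, since $F_a''(x)=2(1-x)\ge0$. With $q:=\pi(1)\pi(2)$, one has $\sum_a\pi(a)^2=1-2q$ and $\sum_a\pi(a)^3=1-3q$. Hence

$$\Omega(\pi;\pi_{\rm ref})=\pi(1)p_2^2+\pi(2)p_1^2-q=(\pi(1)-p_1)^2,$$

which satisfies (A1)–(A3). Moreover, $H_a(x)=xF_a'(x)-F_a(x)=x^2-\frac23x^3$, so the inner term equals

$$(1-2q)-\tfrac23(1-3q)=\tfrac13.$$

Thus (A4′) holds. Yet $\Omega$ has bounded slope in $\pi(1)$, so it is not a positive multiple of KL. ∎

### B.3 Proof of Theorem 2 (canonical correction)

**Theorem 2** (restated). *A canonical correction exists exactly when $\kappa_a\equiv\kappa$, and it is then uniquely $\mu_a=\psi_a-\kappa$. In that case, under (C1), the variance is $O(\delta^4)$ with (C2) and $\Theta(\delta^2)$ without it.*

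*Proof.* **Step 1: Existence and uniqueness.** Differentiating $u\Psi_a^\mu(u)=u\Omega_a'(u)-\Omega_a(u)-\mu_a$ at $u=1$ gives

$$\Psi_a^\mu(1)+(\Psi_a^\mu)'(1)=\kappa_a.\tag{6}$$

So (C2) holds exactly when $\Psi_a^\mu(1)=\kappa_a$ for all $a$, that is, when $\mu_a=\psi_a-\kappa_a$. This single candidate satisfies (C1) exactly when the $\kappa_a$ agree, which proves (i).

**Step 2: Variance.** Let $\nu$ be the common value in (C1). By Eq. 6, every $\Psi_a^\mu$ has slope $\kappa-\nu$ at $1$, so (C2) is equivalent to $\nu=\kappa$. With $\pi_{\rm ref}$ fixed and $\delta$ small, put $w_a:=1-1/u_a=u_a-1+O(\delta^2)$. Taylor's theorem gives

$$\Psi_a^\mu(u_a)=\nu+(\kappa-\nu)w_a+O(\delta^2),$$

uniformly over the finitely many actions.

Under $\pi$, the variable $w_a$ has mean $\sum_a(\pi(a)-p_a)=0$ and variance $\sum_a(\pi(a)-p_a)^2/\pi(a)$. This variance is at least $\delta^2$ by Cauchy–Schwarz and at most $\delta^2/\min_a\pi(a)$, so the standard deviation $\operatorname{sd}_\pi[w_a]$ is $\Theta(\delta)$. The triangle inequality for standard deviations now gives

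$$\operatorname{sd}_\pi[\Psi_a^\mu(u_a)]=|\kappa-\nu|\operatorname{sd}_\pi[w_a]+O(\delta^2).$$

This is $O(\delta^2)$ if $\nu=\kappa$ and $\Theta(\delta)$ otherwise. Squaring proves (ii). ∎
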